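\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\seeapp}{\noindent\textbf{Proof.} See appendix.\medskip}

\begin{document}

\title{On the intractability, under LPN, of correctly specified linear mixed models with well-separated mixture random effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flexible random effects distributions preserve the existence of the posterior in linear mixed models. We show that they can make it intractable even when the data are generated by the model. We consider three crossed factors. Two are normal with sufficiently large variances. The remaining one has a fixed distribution close enough to a generic finitely supported law, such as a well-separated mixture of two normals with unequal weights. We construct sparse random designs on which the posterior mean explains 99\% of the variance of a specified random effect. Under the learning parity with noise (LPN) assumption, no polynomial-time predictor explains more than 1\%. The distributions for which such designs exist contain an open dense set in the Wasserstein metric. Posterior sampling is also hard under an improper prior with half-Cauchy scales.

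\medskip
\noindent{\it keywords:} Average-case complexity; Best prediction; Crossed random effects; Improper priors; Normal mixtures.
\end{abstract}

\section{Introduction}

A linear mixed model (LMM) describes $n$ responses through the equation
\begin{equation}\label{LMM}
{\bf y}={\bf X}\bm\beta+{\bf Zu}+\bm\varepsilon,
\end{equation}
with known matrices ${\bf X}$ and ${\bf Z}$, fixed effects $\bm\beta$, random effects ${\bf u}$ and normal errors $\bm\varepsilon$. A main reason for giving ${\bf u}$ a non-normal distribution, such as a normal mixture, is to improve the prediction and classification of individual effects (Verbeke and Lesaffre, 1996). Rubio (2015) showed that this flexibility costs little as far as the existence of the posterior is concerned. The propriety conditions for the normal model (Hobert and Casella, 1996; Sun et al., 2001) carry over to large classes of distributions, and proper priors on the random effects scales accommodate any distribution. He left the construction and analysis of samplers for these models as an open direction.

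Geometric ergodicity of Gibbs samplers is known, under conditions on the priors, for normal random effects (Rom\'an and Hobert, 2012) and for scale mixtures of normals (de la Cruz and Humeniy, 2026). These results concern a fixed data set. Samplers that scale well with $n$ are available for normal crossed effects on suitably balanced designs (Papaspiliopoulos et al., 2020). For two-piece normal or skew-normal effects, the posterior of ${\bf u}$ given the parameters is log-concave on every design, so polynomial-time methods for log-concave densities apply (Lov\'asz and Vempala, 2007). One might hope that any fixed random effects distribution can be handled in polynomial time, at least when the model is true. We show that this hope contradicts a standard cryptographic assumption.

The closest lower bounds concern Bayesian linear inverse problems. Gupta et al.\ (2024) derive hardness from one-way functions, using a prior with dependent coordinates that encodes the function. Bruna and Han (2024) use a product of normal mixtures, but its component variances vanish with the dimension and the data are not drawn from the model. Gupte et al.\ (2024) reduce lattice problems to sparse regression with ill-conditioned designs. For a fixed i.i.d.\ prior, a hard regime is predicted by statistical physics (Krzakala et al., 2012) and is proved for restricted classes of algorithms (Celentano et al., 2020). We know of no earlier reduction from a standard assumption in which the effects are i.i.d.\ with a fixed smooth light-tailed density, the error variance is fixed, the design is chosen in advance, and the data follow the model. Our result has all of these features, and ${\bf Z}$ is the incidence matrix of a sparse three-way layout.

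Section \ref{Mix} contains the main theorem. Section \ref{Other} describes the distributions it covers and its consequence for fixed effects. Section \ref{Prior} treats unknown parameters under an improper prior. Section \ref{Disc} discusses limitations and binary responses.

\section{Mixture random effects}\label{Mix}

Consider the case of (\ref{LMM}) with an intercept and three crossed factors. A design assigns to each observation $i$ a cell $(k_1(i),k_2(i),k_3(i))$, and
\begin{equation}\label{Model}
\begin{gathered}
y_i=\mu+u_{1,k_1(i)}+u_{2,k_2(i)}+u_{3,k_3(i)}+\varepsilon_i,\\
u_{1k}\sim F,\qquad u_{2k}\sim N(0,\sigma_2^2),\qquad u_{3k}\sim N(0,\sigma_3^2),\qquad \varepsilon_i\sim N(0,\sigma_0^2),
\end{gathered}
\end{equation}
with all effects and errors independent.

Let $\nu=\sum_{j=0}^d\omega_j\delta_{\xi_j}$ be a probability distribution with $d\ge1$ and all $\omega_j>0$. We call $\nu$ \emph{generic} if $\xi_1-\xi_0,\dots,\xi_d-\xi_0$ are linearly independent over $\mathbb Q$ and, when $d=1$, $\omega_0\ne\omega_1$. In particular, every two-point law with unequal weights is generic. Write $\xi(u)$ for the atom nearest to $u$, with ties broken in a fixed way. Put $\omega_{\max}=\max_j\omega_j$, and let $W_2$ denote the quadratic Wasserstein distance.

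A procedure indexed by a size parameter $m$ is \emph{efficient} if it is computed by randomised Boolean circuits of size polynomial in $m$. It receives the design and polynomially many binary digits of the data, and it may depend in any way on $F$ and on the true parameters. This covers every polynomial-time algorithm.

\medskip
\noindent\textbf{Assumption (LPN).} \emph{Fix rationals $R\in(0,1)$ and $p\in(0,1/2)$. Let $H$ be a uniform $\lceil Rm\rceil\times m$ matrix over $\F_2$, let $e$ have i.i.d.\ Bernoulli$(p)$ entries, and let $s$ be uniform on $\F_2^{\lceil Rm\rceil}$, all independently. For every efficient test, the probabilities of accepting $(H,He)$ and $(H,s)$ differ by $o(1)$.}

\medskip
This is the parity-check form of learning parity with noise, with constant noise rate and linearly many samples. It expresses the hardness of decoding random linear codes (Blum et al., 1993; Fischer and Stern, 1996; Pietrzak, 2012). For a given $\nu$ we use it for only one pair $(R,p)$.

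\begin{theorem}\label{Main}
Fix a generic $\nu$, $\eta\in(0,1)$ and $\sigma_0>0$. There are constants $\delta,S,D>0$ and random designs $\mathcal D_m$, generated in polynomial time and independently of the effects and errors, with the following properties. The design $\mathcal D_m$ has $O(m^4)$ observations, at most $D$ observations at each level of each factor, and a distinguished level of the first factor, with effect $u_*$. Suppose that ${\bf y}$ follows (\ref{Model}), where $F,\mu,\sigma_2,\sigma_3$ do not depend on $m$, $W_2(F,\nu)\le\delta$ and $\sigma_2,\sigma_3\ge S$.
\begin{enumerate}
\item[(i)] The best predictor satisfies
\[
\limsup_{m\to\infty}\E\big(u_*-\E[u_*\mid{\bf y},\mathcal D_m]\big)^2\le\eta\Var(F),
\]
and there is a rule $\hat\xi({\bf y},\mathcal D_m)$ with $\limsup_m\Pr\{\hat\xi\ne\xi(u_*)\}\le\eta$.
\item[(ii)] Under LPN, every efficient predictor $\hat u$ satisfies
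\[
\liminf_{m\to\infty}\E(u_*-\hat u)^2\ge(1-\eta)\Var(F),\qquad
\limsup_{m\to\infty}\Pr\{\xi(\hat u)=\xi(u_*)\}\le\omega_{\max}+\eta.
\]
\end{enumerate}
\end{theorem}

\seeapp

The data therefore almost determine $u_*$, and yet no efficient method does appreciably better than one that ignores them. This applies to the best linear unbiased predictor, and equally to EM, variational and Monte Carlo methods run for polynomial time.

The effect need not be confined to one level. Take $m^c$ independent copies of $\mathcal D_m$ on disjoint sets of levels. For each distinguished level the other copies are independent randomness, so both parts of the theorem still hold. For any fixed $\kappa>0$, a large $c$ gives at least $n^{1-\kappa}$ such levels among $n$ observations.

The difficulty in the proof is that no parameter may vary with $m$. A bounded block of observations can be arranged to report a parity of mixture labels. However, a constant fraction of the blocks report it wrongly, and a constant fraction disclose the labels themselves. The design must correct the first kind of failure and conceal the second.

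We borrow several tools for this purpose. Protection against disclosure by additive sharing comes from private circuits (Ishai et al., 2003; Ajtai, 2011), and the representation of weak leakage as rare full disclosure comes from Duc et al.\ (2014). Our array of parities is a product construction of the kind used for quantum codes (Dennis et al., 2002; Tillich and Z\'emor, 2014), with inputs attached at a corner as in \L odyga et al.\ (2015). The cluster counting follows Kovalev and Pryadko (2013) and Gottesman (2014). What is new is their realisation by non-adaptive linear observations of i.i.d.\ random effects.

\section{Consequences for other distributions and for fixed effects}\label{Other}

\begin{corollary}\label{Dense}
Fix $\eta\in(0,1)$ and $\sigma_0>0$. Theorem \ref{Main} applies, with suitable designs and sufficiently large $\sigma_2,\sigma_3$, to:
\begin{enumerate}
\item[(a)] $F=\omega N(\xi_0,\tau_0^2)+(1-\omega)N(\xi_1,\tau_1^2)$, for any $\xi_0\ne\xi_1$, any $\omega\in(0,1)\setminus\{1/2\}$ and all sufficiently small $\tau_0,\tau_1$;
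\item[(b)] every $F$ in a $W_2$-open and dense subset of the distributions with finite variance.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), the distance from $F$ to $\omega\delta_{\xi_0}+(1-\omega)\delta_{\xi_1}$ is at most $\max(\tau_0,\tau_1)$. For (b), generic laws are dense, and Theorem \ref{Main} provides a ball around each of them.
\end{proof}

When $0<\tau_0,\tau_1<1$, the density in (a) has a bounded ratio to the standard normal density. It thus belongs to the class for which Theorem 2 of Rubio (2015) gives the same sufficient conditions for propriety as in the normal model. By (b), hard distributions also occur arbitrarily close to the normal in $W_2$.

The gap extends to the estimation of a treatment effect.

\begin{corollary}\label{Fixed}
Fix $F$ and the parameters as in Theorem \ref{Main}. Add $n'$ observations at the distinguished level, each with new levels of the other two factors and with an unknown fixed effect $\beta$ added to its mean. There are $n'$ and $\beta_0$, not depending on $m$, such that some estimator has $\limsup_m\sup_\beta\E(\hat\beta-\beta)^2\le2\eta\Var(F)$, while under LPN every efficient estimator (which is not given $\beta$) has
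\[
\liminf_{m\to\infty}\ \sup_{|\beta|\le\beta_0}\E(\hat\beta-\beta)^2\ge(1-2\eta)\Var(F).
\]
\end{corollary}

\seeapp

\section{An improper prior structure}\label{Prior}

Suppose now that the analyst writes $u_{1k}=\sigma_1v_k$ with $v_k\sim F$, where the shape $F$ is known, and uses the prior structure proposed by Rubio (2015, Section 4):
\begin{equation}\label{HC}
\pi(\mu,\sigma_0,\dots,\sigma_3)\propto\frac1{\sigma_0^{2a_0+1}}\prod_{i=1}^3\frac1{1+\sigma_i^2/s_i^2},\qquad a_0\ge0,\quad s_i>0.
\end{equation}
As noted there, Theorem 1 of Fern\'andez et al.\ (1997) gives a proper posterior whenever ${\bf y}$ lies outside the column space of $({\bf X}:{\bf Z})$.

\begin{theorem}\label{Bayes}
In the setting of Theorem \ref{Main}, with $\delta$ decreased if necessary, the designs can be enlarged, keeping polynomial size and boundedly many observations per level, so that the following holds for data generated by (\ref{Model}).
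\begin{enumerate}
\item[(i)] The posterior under (\ref{HC}) is almost surely proper. The probability it assigns to the true value of $\xi(u_*)$ has expectation at least $1-3\eta-o(1)$.
\item[(ii)] Under LPN, let $\hat u$ be the output of any efficient sampler. The expected total variation distance between the law of $\xi(\hat u)$ given the data and the posterior law of $\xi(u_*)$ is at least $1-\omega_{\max}-4\eta-o(1)$.
\end{enumerate}
\end{theorem}

\seeapp

For small $\eta$, it follows under LPN that no Markov chain with efficient initialisation and updates converges on these designs in polynomially many steps. This holds whether or not the chain is geometrically ergodic, and even if only one marginal is required.

\section{Discussion}\label{Disc}

Under LPN, a proper posterior and a correctly specified model do not ensure that a flexible LMM can be fitted in polynomial time. A general guarantee has to restrict the random effects distribution, the design or the parameters. This gives a computational reason for using log-concave families, such as the two-piece normal and the skew-normal, when they are adequate.

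The result has limits. The designs are built for the purpose, and our constants are far from practical values. We obtain the gap for $n^{1-\kappa}$ levels, not for a positive fraction of them. The proof does not cover unimodal distributions such as the Student-$t$, equal-weight mixtures of two normals, or designs with only two crossed factors.

\subsubsection*{Extension to binary responses}

\begin{remark}\label{Binary}
Replace the normal responses in (\ref{Model}) by conditionally independent Bernoulli responses with the same linear predictor and a probit or logit link. Then Theorem \ref{Main} holds, except that $\delta$, $D$ and the designs may also depend on $\mu,\sigma_2,\sigma_3$.
\end{remark}

\seeapp

\section*{Appendix}

\subsection*{Proof of Theorem \ref{Main}}

The design will disclose, up to a few exceptional coordinates, a syndrome $He$ and nothing more about a vector $e$ of mixture labels. This syndrome determines $e$, but under LPN it looks uniform. A small constant $\epsilon>0$ is fixed at the end of the proof.

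\subsubsection*{Step 1. Observing a parity}

Let $\G=\F_2^d$. Define $c(u)\in\mathbb Z^d$ to be $0$ if $\xi(u)=\xi_0$, and the $j$th unit vector if $\xi(u)=\xi_j$ with $j\ge1$. The \emph{label} of a list ${\bf v}=(v_1,\dots,v_s)$ is $\sum_ic(v_i)\bmod2\in\G$. The list is \emph{clean} if $|v_i-\xi(v_i)|\le\delta_0$ for all $i$. Here $\delta_0$ is a constant, chosen below, smaller than half the least distance between atoms.

A \emph{register} is a set of levels of the first factor, and its \emph{state} is the list of their effects. There are three kinds of register, each with an \emph{ideal law} on $\G$.
\begin{itemize}
\item The \emph{target} has one level. Its ideal law is that of the label of one draw from $\nu$.
\item An \emph{input} has $2d$ levels. Its ideal law $\lambda$ is that of the label of $2d$ independent draws from $\nu$.
\item An \emph{auxiliary} register has $n_0\ge2d$ levels. Its ideal law is uniform.
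\end{itemize}

\begin{lemma}\label{Block}
Given $\epsilon\in(0,1)$, there are $n_0,S,\delta_0,\delta$ and, for each $s\le5n_0$, a finite block of observations with a $\G$-valued statistic $\hat b$. The block involves $s$ given levels of the first factor and otherwise only new levels. Whenever $W_2(F,\nu)\le\delta$ and $\sigma_2,\sigma_3\ge S$:
\begin{enumerate}
\item[(a)] The state of each register has law $(1-\epsilon)Q+\epsilon Q'$, where $Q,Q'$ are probability measures and, under $Q$, the state is clean and its label has the ideal law.
\item[(b)] Let $K({\bf v},\cdot)$ be the law of the block's data when the given levels have effects ${\bf v}$. There are probability measures $K_b$, concentrated on $\{\hat b=b\}$, such that $K({\bf v},\cdot)\ge(1-\epsilon)K_b$ for every clean ${\bf v}$ with label $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
The label of one draw from $\nu$ has a support that contains $0$ and generates $\G$. Choose $n_0$ so that the label of $n_0$ draws takes each value with probability at least $(1-\epsilon/2)2^{-d}$. By Markov's inequality,
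\begin{equation}\label{near}
F([\xi_j-\delta_0,\xi_j+\delta_0])\ge\omega_j-\delta^2/\delta_0^2 .
\end{equation}
So, once $\delta/\delta_0$ is small, a register is clean with label $b$ with at least $1-\epsilon$ times the ideal probability of $b$. This gives (a).

For (b), put $\epsilon'=\epsilon/\{3(d+1)^{5n_0}\}$. Take new first-factor effects $U,U_l,U_l',U_l''$ for $1\le l\le n_1$, and consider the contrasts
\[
T_0=\sum_{i=1}^sv_i-sU+2\sum_{l=1}^{n_1}(U_l'-U_l''),\qquad T_l=U-U_l\quad(1\le l\le n_1).
\]
Each has integer coefficients with sum zero, and is realised by a cycle of cells as follows. List its levels with positive coefficients, with multiplicity, as $k_1,\dots,k_h$, and those with negative coefficients as $k_1',\dots,k_h'$. Take $h$ new levels of each of the other two factors, indexed modulo $h$, and use the cells $(k_i,i,i)$ and $(k_i',i+1,i)$. The sum of the means of the first $h$ cells, minus the sum for the other $h$, is the contrast. The block consists of these $n_1+1$ cycles, with $n_2$ observations in each cell.

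Suppose first that the $v_i$ are atoms and that the new first-factor effects are drawn from $\nu$. Write $K^0_{\bf v}$ for the resulting law of the data. By linear independence over $\mathbb Q$, the contrasts are in one-to-one correspondence with the integer vectors
\[
\sum_ic(v_i)-s\,c(U)+2W,\qquad c(U)-c(U_l),\qquad\text{where } W=\sum_l\{c(U_l')-c(U_l'')\}.
\]
With probability tending to one as $n_1\to\infty$, some $c(U)-c(U_l)$ is nonzero. Its positive part is then $c(U)$, and the first vector gives the label of ${\bf v}$. On the other hand, replacing ${\bf v}$ by a list with the same label amounts to a bounded integer shift of $W$. The walk $W$ is irreducible and aperiodic on $\mathbb Z^d$ with bounded steps. By the local limit theorem, such a shift changes its law by $o(1)$ in total variation. Fix $n_1$ so that both errors are at most $\epsilon'/2$.

In a cycle, the second and third factors contribute a centred normal vector to the $2h$ cell means. The incidence matrix of the cycle has rank $2h-1$. This vector is therefore supported on the hyperplane where the signed sum vanishes, and its covariance there is at least a constant multiple of $S^2I$. Hence, given the first-factor effects, the law of the cell means is within $O(1/S)$ in total variation of a law that depends on those effects only through the contrasts. For large $S$, and for every $n_2$, the laws $K^0_{\bf v}$ with a common label are thus within $\epsilon'$ of one another.

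The contrasts take finitely many values. For large $n_2$, rounding the signed sums of the cell averages recovers all of them with probability at least $1-\epsilon'/2$. This defines $\hat b$, which equals the label of ${\bf v}$ with $K^0_{\bf v}$-probability at least $1-\epsilon'$.

Now define $K^-_{\bf v}\le K^0_{\bf v}$ by making two replacements. The law of each new first-factor effect becomes $(1-\epsilon'')\nu$, and the error density becomes its infimum over translations of size at most $\delta_0$. For small $\epsilon''$ and $\delta_0$, the measure $K^-_{\bf v}$ has mass at least $1-\epsilon'$. By (\ref{near}), for small $\delta$ we have $K({\bf v},\cdot)\ge K^-_{\xi({\bf v})}$ for every clean ${\bf v}$, with $\xi$ applied entrywise. Take the minimum of the at most $(d+1)^s$ measures $K^-_{\bf v}$ with label $b$, and restrict it to $\{\hat b=b\}$. Its mass is at least $1-2(d+1)^s\epsilon'-\epsilon'\ge1-\epsilon$. Normalising it gives $K_b$.
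\end{proof}

\subsubsection*{Step 2. The design}

The bias of a linear map $\chi:\G\to\F_2$ is the mean of $(-1)^{\chi(b)}$ when $b$ is the label of one draw from $\nu$. The maps with nonzero bias span the dual of $\G$. Otherwise, by Fourier inversion, the law of $b$ would be invariant under a nonzero translation. Since its support consists of $0$ and the unit vectors, this would force $d=1$ and $\omega_0=\omega_1$.

Fix a basis $\chi_1,\dots,\chi_d$ of maps with nonzero bias. Under $\lambda$ their biases are raised to the even power $2d$, so each $\chi_i$ equals $1$ with probability at most some $\bar p<1/2$. Let $h_2$ be the binary entropy. Choose rationals $\gamma>0$ and $R<1$, depending only on $\nu$, such that
\begin{equation}\label{rate}
\bar p+3\gamma<1/2,\qquad h_2(\bar p+3\gamma)+\gamma<R(1-\gamma).
\end{equation}
Put $m'=\lfloor(1-\gamma)m\rfloor$ and $\ell=\lceil Rm'\rceil$. Let $H$ be a uniform binary matrix with rows $1,\dots,\ell$ and columns $0,\dots,m$. It is the only randomness in the design. Binary matrices act on vectors with entries in $\G$, and all sums of labels are taken in $\G$.

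We first replace $H$ by a sparse matrix. Introduce variables $\phi_{ik}$ for $0\le i\le\ell$, $0\le k\le m$, and $\psi_{ik}$ for $1\le i\le\ell$, $0\le k<m$. Set $\psi_{i,-1}=\psi_{im}=0$, and call $\phi_{0k}$ the $k$th \emph{terminal}. Let $P$ be the matrix of the linear forms
\[
\phi_{ik}+\phi_{i-1,k},\qquad \psi_{i,k-1}+\psi_{ik}+H_{ik}\phi_{ik}\qquad(1\le i\le\ell,\ 0\le k\le m).
\]
It has at most three ones in each row and column, and it has two further properties.
\begin{enumerate}
\item[(P1)] If $\zeta=(\phi,\psi)$ has terminal values $e$, then $P\zeta$ determines $He$. Indeed, the first forms give every $\phi_{ik}+e_k$, and the second forms, summed over $k$, give $\sum_kH_{ik}\phi_{ik}$.
\item[(P2)] Every $e$ with $He=0$ is the vector of terminal values of some $\zeta$ with $P\zeta=0$. Take $\phi_{ik}=e_k$ and $\psi_{ik}=\sum_{k'\le k}H_{ik'}e_{k'}$.
\end{enumerate}

Next take arrays of disjoint registers, which we denote by their labels:
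\[
x(j,t)\ \ (1\le j,t\le m),\qquad w(j,t)\ \ (1\le j,t<m),\qquad z(j,t)\ \ (1\le j<m,\ 1\le t\le m).
\]
The vectors $x(j,t)$ and $w(j,t)$ have one entry for each variable $v$, and $z(j,t)$ has one for each form. If $v$ is a terminal, we \emph{omit} $x_v(j,t)$ and $w_v(j,t)$ whenever $j>t$. Omitted entries, and entries with indices out of range, are read as zero throughout.

If $v$ is the $k$th terminal, write $e_k=x_v(1,1)$. This register is the target when $k=0$, and an input when $k\ge1$. The level in the target is the distinguished level. All other registers are auxiliary.

The \emph{checks} are the entries of
\begin{align*}
A(j,t)&=Px(j,t)+z(j-1,t)+z(j,t) &&(1\le j,t\le m),\\
B(j,t)&=x(j,t)+x(j,t+1)+w(j-1,t)+w(j,t) &&(1\le j\le m,\ 1\le t<m),\\
C(j,t)&=Pw(j,t)+z(j,t)+z(j,t+1) &&(1\le j,t<m).
\end{align*}
For a terminal $v$ and $j>t+1$, the check $B_v(j,t)$ contains no register and is omitted. Write $r$ for the vector of all labels, and $\mathsf Mr$ for the vector of all check values.

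Each check contains at most five registers, and each register lies in at most five checks. The design $\mathcal D_m$ consists of one block from Lemma \ref{Block} for each check, applied to the levels in its registers. Different blocks use different new levels. There are $O(m^4)$ observations, and boundedly many at each level. The design determines $H$.

We need two identities, both verified by substitution. First, define a map $\mathsf N$ on vectors of check values by the \emph{relations}
\begin{equation}\label{N}
A(j,t)+A(j,t+1)+PB(j,t)+C(j-1,t)+C(j,t)\qquad(1\le j\le m,\ 1\le t<m).
\end{equation}
Then $\mathsf N\mathsf M=0$. Second, for an array of \emph{generators} $g_v(j,t)\in\G$, where $1\le j<m$ and $1\le t\le m$, define $\mathsf Lg$ by
\begin{equation}\label{L}
x(j,t)=g(j-1,t)+g(j,t),\qquad w(j,t)=g(j,t)+g(j,t+1),\qquad z(j,t)=Pg(j,t).
\end{equation}
Call $g$ \emph{admissible} if $g_v(j,t)=0$ whenever $v$ is a terminal and $j\ge t$. For admissible $g$, the vector $\mathsf Lg$ vanishes at the omitted entries, the target and the inputs, and $\mathsf M\mathsf Lg=0$.

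\subsubsection*{Step 3. Faults}

By Lemma \ref{Block}, the model can be generated as follows. Declare each register and each check \emph{faulty} with probability $\epsilon$, independently of one another and of $H$. Draw the state of each register from $Q'$ if it is faulty, and from $Q$ otherwise. Then draw the data of the blocks independently. For a check with effects ${\bf v}$ and value $b$, use
\begin{itemize}
\item $K({\bf v},\cdot)$ if it contains a faulty register;
\item $\{K({\bf v},\cdot)-(1-\epsilon)K_b\}/\epsilon$ if it is faulty but contains no faulty register;
\item $K_b$ otherwise.
\end{itemize}
In the first two cases the check is \emph{damaged}. A register is \emph{exposed} if it is faulty or belongs to a damaged check. The data of an undamaged check depend only on its value, and they determine that value.

Give each register, check, relation and generator the position $(i,k,j,t)\in\mathbb Z^4$, where $(i,k)$ is the index of its variable or form. We use the maximum norm. A position holds at most six registers and six checks. Each of $\mathsf M$, $\mathsf N$ and $\mathsf L$ links only objects at distance at most one.

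A position is \emph{marked} if it is within distance two of a faulty register or check. All damaged checks and exposed registers are at marked positions. A \emph{cluster} is a nonempty finite set of positions that is connected by steps of length at most two, and in which at least one twelfth of the positions are marked. A cluster of size $s$ has diameter at most $2s-2$.

At most $(625\mathrm e)^s$ connected sets of size $s$ contain a given position. If such a set is a cluster, it contains at least $s/(12\cdot9^4)$ marked positions at mutual distances greater than four. Positions so separated are marked independently, each with probability at most $7500\epsilon$. For $\epsilon<1/7500$, a given position therefore lies in a cluster of size $s$ with probability at most $\rho^s$, where
\[
\rho=1250\,\mathrm e\,(7500\epsilon)^{1/(12\cdot9^4)}\longrightarrow0\qquad(\epsilon\to0).
\]

Let $J$ be the set of $k\in\{0,\dots,m\}$ such that, for some $s$, a cluster of size $s$ comes within distance $2s$ of $o_k=(0,k,1,1)$. The set $J$ does not depend on $H$, and it contains every $k$ for which the register $e_k$ is exposed. Moreover,
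\[
\Pr(k\in J)\le\rho':=\sum_{s\ge1}(4s+1)^4\rho^s .
\]
Call the pattern of faults \emph{favourable} if all clusters have size at most $m/2$, $0\notin J$ and $|J|\le\gamma m$. Only $O(m^4)$ positions can be marked. A union bound and Markov's inequality give
\begin{equation}\label{fav}
\Pr(\text{not favourable})\le\epsilon_1+o(1),\qquad\epsilon_1=\rho'(1+2/\gamma),
\end{equation}
and $\epsilon_1\to0$ as $\epsilon\to0$.

\subsubsection*{Step 4. What the data disclose}

\begin{lemma}\label{Decode}
There is a function of the data and of $H$ that, whenever the faults are favourable, equals $H(e+e')$ for some $e'$ supported on $J$.
\end{lemma}

\begin{proof}
The statistics $\hat b$ form a vector $\mathsf Mr+f$, where $f$ is supported on the damaged checks. Applying $\mathsf N$ gives $\mathsf Nf$. Choose $\hat f$ with smallest support subject to $\mathsf N\hat f=\mathsf Nf$. We then know $\mathsf Mr+h$, where $h=f+\hat f$ and $\mathsf Nh=0$.

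Join two checks in the support of $h$ if they occur in a common relation. Let $\Gamma$ be a connected component, and let $h_\Gamma$ be the restriction of $h$ to it. Then $\mathsf Nh_\Gamma=0$. The competitor $\hat f+h_\Gamma$ equals $f$ on $\Gamma$ and $\hat f$ elsewhere. By minimality, $f$ has at least as many nonzero entries in $\Gamma$ as $\hat f$ has. Hence at least half of the checks in $\Gamma$ are damaged, and the positions of $\Gamma$ form a cluster. Let $s\le m/2$ be its size.

Let $\bar A(t)$ and $\bar B(t)$ be the sums over $j$ of the $A$ and $B$ entries of $h_\Gamma$. Summing (\ref{N}) over $j$ gives
\[
\bar A(t)+\bar A(t+1)=P\bar B(t).
\]
If $\Gamma$ has no check with $t=1$, then $\bar A(1)=0$. Otherwise $t\le2s-1$ throughout $\Gamma$, so $\bar A(2s)=0$ and
\[
\bar A(1)=P\zeta_\Gamma,\qquad\zeta_\Gamma=\sum_{t\le2s-1}\bar B(t).
\]
Suppose that $\zeta_\Gamma$ is nonzero at the $k$th terminal $v$. Then $\Gamma$ contains a check $B_v(j,t)$ that was not omitted, so $j\le t+1\le2s$. This check is within distance $2s$ of $o_k$, and thus $k\in J$.

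For $\mathsf Mr$ itself, $\sum_jA(j,1)=P\sum_jx(j,1)$, and $\sum_jx(j,1)$ has terminal values $e$. Adding the contributions of all components, we obtain from $\mathsf Mr+h$ a vector $P\zeta$ in which $\zeta$ has terminal values $e+e'$, with $e'$ supported on $J$. Now apply (P1).
\end{proof}

Given the faults, $H$ and $e$, the data can be produced by the following procedure, which we call $\mathrm{Sim}(e)$. Draw the auxiliary labels. Draw the states of the exposed registers given their labels. Then draw the blocks as in Step 3. States of unexposed registers are never needed, so the procedure remains defined if the entries of $e$ outside $J$ are changed arbitrarily.

\begin{lemma}\label{Hide}
Suppose that the faults are favourable, $H\tilde e=He$ and $\tilde e_J=e_J$. Then $\mathrm{Sim}(\tilde e)$ and $\mathrm{Sim}(e)$ have the same law.
\end{lemma}

\begin{proof}
It suffices to find $r^*\in\ker\mathsf M$ that equals $e+\tilde e$ on the target and the inputs, and vanishes on all exposed registers. Unexposed auxiliary labels are independent and uniform, so adding $r^*$ carries the law of the labels in one procedure to that in the other. This addition changes neither the check values nor the exposed labels.

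By (P2), choose $\zeta\in\ker P$ with terminal values $e+\tilde e$. Define $r^0$ by $x(1,t)=\zeta$ for all $t$, with every other entry zero. Then $\mathsf Mr^0=0$, and $r^0$ has the required values on the target and the inputs. It remains to clear the exposed registers.

Join two exposed registers if some generator occurs in the formula (\ref{L}) for both. Let $\Gamma$ be a connected component. Its positions form a cluster, of size $s\le m/2$ say. If no register of $\Gamma$ has $j=1$, then $r^0$ vanishes on $\Gamma$, and we put $g_\Gamma=0$.

Otherwise $j\le2s-1$ throughout $\Gamma$. Let $g(j,t)=\zeta$ for $j\le2s-1$ and all $t$, and let $g$ be zero elsewhere. Since $P\zeta=0$, the only nonzero entries of $\mathsf Lg$ lie in $x(1,t)=x(2s,t)=\zeta$. Thus $r^0+\mathsf Lg$ vanishes on $\Gamma$. Let $g_\Gamma$ be the restriction of $g$ to the generators that occur in the formulas for $\Gamma$. Then $r^0+\mathsf Lg_\Gamma$ still vanishes on $\Gamma$, and $\mathsf Lg_\Gamma$ vanishes on every other component.

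We claim that $g_\Gamma$ is admissible. If not, it is nonzero at some $g_v(j,t)$, where $v$ is the $k$th terminal and $t\le j\le2s-1$. Then $\Gamma$ comes within distance $2s$ of $o_k$, so $k\in J$. But this gives $\zeta_v=e_k+\tilde e_k=0$, a contradiction. Hence $r^*=r^0+\sum_\Gamma\mathsf Lg_\Gamma$ has all the required properties.
\end{proof}

\subsubsection*{Step 5. The target can be recovered}

Condition on a favourable pattern of faults. The inputs outside $J$ are i.i.d.\ with law $\lambda$, and $H$ is uniform and independent of $e$. Apply each $\chi_i$ entrywise. With probability $1-o(1)$, every binary vector that agrees with $\chi_i(e)$ outside $J$ has weight at most $(\bar p+3\gamma)m$.

There are at most $2^{\gamma m}$ such vectors. The probability that one of them shares its syndrome with a different vector of weight at most $(\bar p+3\gamma)m$ is bounded by
\[
2^{\gamma m}\,2^{(m+1)h_2(\bar p+3\gamma)}\,2^{-\ell},
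\]
which is $o(1)$ by (\ref{rate}). So minimum-weight decoding of the syndrome in Lemma \ref{Decode} recovers every $\chi_i(e+e')$, and hence $e+e'$, with probability $1-o(1)$. Since $0\notin J$, this gives $e_0$, which determines $\xi(u_*)$. By (\ref{fav}), we have an atom-valued rule with
\begin{equation}\label{upper}
\Pr\{\hat\xi\ne\xi(u_*)\}\le\epsilon_1+o(1).
\end{equation}

\subsubsection*{Step 6. The target cannot be recovered efficiently}

We first deal with finite precision. Given the effects, ${\bf y}$ is normal with covariance $\sigma_0^2I$. It has $O(m^4)$ coordinates, each with a fixed finite second moment. Truncate every coordinate to $[-m^8,m^8]$, and replace it by a uniform point of its dyadic interval of length about $m^{-8}$. This changes the joint law of the data and the effects by $o(1)$ in total variation. For bounded losses, we may therefore assume that the predictor reads only $O(\log m)$ digits of each observation.

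There are finitely many types of block and register, each of bounded dimension. The kernel $K({\bf v},\cdot)$ is Lipschitz in ${\bf v}$ for total variation, and $Q,Q'$ have finite second moments. States can thus be discretised on the same scale, preserving labels and cleanliness, at a total cost of $o(1)$. All the laws used by $\mathrm{Sim}$ can then be stored in tables of polynomial size. Hence, for any fixed pattern of faults, $\mathrm{Sim}$ is efficient up to an error of $o(1)$.

Fix an efficient predictor $\hat u$, and a loss $\mathcal L(\xi(u_*),\hat u)\in[0,1]$ that can be evaluated efficiently to accuracy $o(1)$. For each $m$, condition on a favourable pattern that minimises the conditional expected loss, and build this pattern into the circuits below.

By Lemma \ref{Hide}, the data can be generated from $(H,He,e_J)$ alone, with the correct law given $H$ and $e$. Indeed, solve $H\tilde e=He$, $\tilde e_J=e_J$ by Gaussian elimination, and run $\mathrm{Sim}(\tilde e)$. If this procedure is supplied with an inconsistent system, let it return fixed data.

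The law $\lambda$ has full support on $\G$. Convolution with $\mathrm{Bernoulli}(p)^{\otimes d}$ preserves total mass and tends to the identity as $p\to0$. So, for a small rational $p>0$ depending only on $\nu$,
\[
\lambda=\mathrm{Bernoulli}(p)^{\otimes d}*\lambda'
\]
for some probability distribution $\lambda'$. Select $m'$ inputs outside $J$, let $H'$ consist of the corresponding columns of $H$, and decompose their labels in this way. Then
\[
He=H'e^{\circ}+s^{\circ},
\]
where $e^{\circ}$ is an $m'\times d$ array of i.i.d.\ Bernoulli$(p)$ bits, independent of $(H,s^{\circ},e_J,e_0)$.

Replace the $d$ columns of $H'e^{\circ}$, one at a time, by independent uniform vectors. Under LPN, each replacement changes the expected loss by $o(1)$. Otherwise a test could take $H'$ and that column as its input, generate everything else, run the predictor, and accept with probability $\mathcal L$.

After all the replacements, the syndrome is uniform and independent of $(H,e_J,e_0)$. Since $0\notin J$, the prediction is then independent of $e_0$. The target is not faulty, so $\xi(u_*)$ has law $\nu$. Together with (\ref{fav}), this shows that, in the original model,
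\begin{equation}\label{lower}
\E\,\mathcal L(\xi(u_*),\hat u)\ge(1-\epsilon_1)\inf_a\sum_j\omega_j\mathcal L(\xi_j,a)-o(1).
\end{equation}

\subsubsection*{Step 7. Conclusion}

Let $\Lambda$ be the diameter of the support of $\nu$. The assumption $W_2(F,\nu)\le\delta$ gives $\|u_*-\xi(u_*)\|_2\le\delta$ and $|\Var(F)^{1/2}-\Var(\nu)^{1/2}|\le\delta$. Fix $\epsilon$ so that $\epsilon_1\le\eta/2$ and $\Lambda^2\epsilon_1\le\eta\Var(\nu)/4$. Then decrease $\delta$, if necessary, so that
\[
\delta+\Lambda\sqrt{\epsilon_1}\le\sqrt{\eta\Var(F)},\qquad
\sqrt{(1-\epsilon_1)\Var(\nu)}-\delta\ge\sqrt{(1-\eta)\Var(F)}
\]
for every $F$ in the ball.

By (\ref{upper}), $\|u_*-\hat\xi\|_2\le\delta+\Lambda\sqrt{\epsilon_1}+o(1)$. The conditional mean does at least as well, which proves (i).

For (ii), let $\bar u$ be the projection of $\hat u$ onto the convex hull of the atoms. Applying (\ref{lower}) to the loss $(\xi(u_*)-\bar u)^2/\Lambda^2$ gives
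\begin{equation}\label{clip}
\E(\xi(u_*)-\bar u)^2\ge(1-\epsilon_1)\Var(\nu)-o(1).
\end{equation}
Since $\|u_*-\hat u\|_2\ge\|\xi(u_*)-\bar u\|_2-\delta$, the first claim follows. The second is (\ref{lower}) for the loss $I\{\xi(\hat u)\ne\xi(u_*)\}$. \ \rule{0.5em}{0.5em}

\subsection*{Proof of Corollary \ref{Fixed}}

Subtract $\mu+\E[u_*\mid{\bf y},\mathcal D_m]$, computed from the original data, from the average of the new observations. The mean squared error of this estimator exceeds that in Theorem \ref{Main}(i) by $(\sigma_0^2+\sigma_2^2+\sigma_3^2)/n'$. A large $n'$ gives the first claim.

For the second, draw $\beta$ uniformly from $[-\beta_0,\beta_0]$, and put $\beta'=\beta+u_*$. The new observations equal $\mu+\beta'$ plus independent noise. As a predictor of $u_*$, the quantity $\beta'-\hat\beta$ has error $\beta-\hat\beta$. Replacing $\beta'$ by an independent uniform variable on $[-\beta_0,\beta_0]$ changes the joint law by at most $\E|u_*|/(2\beta_0)$ in total variation. After this replacement, $\beta'-\hat\beta$ is an efficient predictor in the sense of Theorem \ref{Main}. Thus (\ref{clip}) holds before the replacement, up to an error of $\Lambda^2\E|u_*|/(2\beta_0)$. A large $\beta_0$ completes the proof. \ \rule{0.5em}{0.5em}

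\subsection*{Proof of Theorem \ref{Bayes}}

Let $\theta=(\mu,\sigma_0,\dots,\sigma_3)$, and let $\theta^*$ be its true value, in which $\sigma_1=1$. Add $M+1$ pilot blocks on new levels, where $M=m^{10}$. Each has two observations $Y,Y_0$ in cell $(1,1,1)$, and single observations $Y_1,Y_2,Y_3$ in cells $(2,1,1)$, $(1,2,1)$, $(1,1,2)$. Since $Y\ne Y_0$ almost surely, the full posterior is proper, and so is the posterior $\Pi_0$ given the first pilot block. Condition on that block. Then $\Pi_0$ has a positive continuous density.

We show, by the testing argument of Schwartz (1965), that the other $M$ blocks localise $\theta$. Let $T$ be the bounded vector with entries $\exp\{-(Y-Y_i)^2\}$, for $0\le i\le3$, and $\arctan Y$. The first entry has mean $(1+4\sigma_0^2)^{-1/2}$. For $i=1,2,3$, the corresponding mean is
\[
(1+4\sigma_0^2)^{-1/2}\,\E\exp\{-\sigma_i^2\Delta_i^2/(1+4\sigma_0^2)\},
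\]
where $\Delta_i$ is the difference of two independent unit-scale effects of factor $i$. The five means are locally Lipschitz in $\theta$. Taken in order, each involves one new parameter among $\sigma_0,\dots,\sigma_3,\mu$, and is strictly monotone in it with a continuous nonzero derivative. Solving for the parameters in turn gives, for some $c>0$ and all $\theta$,
\[
|\E_\theta T-\E_{\theta^*}T|\ge c\min(1,|\theta-\theta^*|).
\]
By Hoeffding's inequality, there is a test of $\theta^*$ against $|\theta-\theta^*|>M^{-1/4}$ whose error probabilities are uniformly $O(\exp(-c'M^{1/2}))$.

Given the unit-scale effects, the observations are independent and normal. Since $F$ has finite variance, on any design with $n$ observations and for $\theta$ near $\theta^*$ we have
\begin{equation}\label{KL}
\mathrm{KL}(\theta^*,\theta)=O(n|\theta-\theta^*|^2)
\end{equation}
for the joint law of the unit-scale effects and the data.

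The ball $|\theta-\theta^*|\le1/M$ has $\Pi_0$-mass of order $M^{-5}$. By (\ref{KL}) and Pinsker's inequality, the mixture of the pilot laws over this ball is within $o(1)$ of the true law. The likelihood ratio integrated against $\Pi_0$ is therefore at least a constant times $M^{-5}$, with probability $1-o(1)$. Its integral over $|\theta-\theta^*|>M^{-1/4}$, on the event that the test accepts, has expectation $O(\exp(-c'M^{1/2}))$. So the posterior $\Pi_1$ given all pilot blocks satisfies $\Pi_1(|\theta-\theta^*|>M^{-1/4})\to0$ in probability.

Let $\bar P$ be the law obtained by drawing $\theta$ from $\Pi_1$, and then drawing effects and data on $\mathcal D_m$. Under $\bar P$, the conditional law of $u_*=\sigma_1v_*$ given the data is its full posterior. Since $m^4M^{-1/2}\to0$, (\ref{KL}) shows that the law of $(v_*,{\bf y})$ under $\bar P$ is within $o(1)$ of its true law. Also $\sigma_1\to1$ in $\bar P$-probability.

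Let $\Delta$ be the least distance between atoms, and decrease $\delta$ so that $16\delta^2/\Delta^2\le\eta$. Then
\[
\bar P\{\xi(\sigma_1v_*)\ne\hat\xi\}\le\Pr\{\xi(v_*)\ne\hat\xi\}+\Pr\{|v_*-\xi(v_*)|>\Delta/4\}+o(1)\le2\eta+o(1).
\]
Under the true law of the data, the posterior thus gives $\hat\xi$ an expected probability of at least $1-2\eta-o(1)$. Since $\hat\xi$ is the true atom with probability at least $1-\eta-o(1)$, part (i) follows.

The pilot data are independent of the rest, so Theorem \ref{Main}(ii) applies to any efficient sampler. The expected probability that it assigns to the true atom is at most $\omega_{\max}+\eta+o(1)$. Subtracting this from the bound in (i) gives (ii). \ \rule{0.5em}{0.5em}

\subsection*{Proof of Remark \ref{Binary}}

Normality of the responses was used only in Lemma \ref{Block}(b) and in the treatment of precision in Step 6. The choices of $n_1$ and $S$ concern the linear predictors and are unchanged. For fixed $\mu,\sigma_2,\sigma_3$, the linear predictors in a block are tight. Applying the link function to the cell proportions therefore estimates them to any prescribed accuracy and confidence once $n_2$ is large.

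In the definition of $K^-_{\bf v}$, replace each Bernoulli likelihood by its infimum over shifts of the linear predictor of size at most $\delta_0$. The inverse link is Lipschitz, so the lost mass tends to zero with $\delta_0$, and $K({\bf v},\cdot)$ is again Lipschitz in ${\bf v}$. Binary data need no rounding. \ \rule{0.5em}{0.5em}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ajtai, M. (2011). Secure computation with information leaking to an adversary. \emph{STOC}.

Blum, A., Furst, M., Kearns, M. and Lipton, R. (1993). Cryptographic primitives based on hard learning problems. \emph{CRYPTO}.

Bruna, J. and Han, J. (2024). Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745.

Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation error of general first order methods. \emph{COLT}.

de la Cruz, R. and Humeniy, N. (2026). Geometric ergodicity of the block Gibbs sampler for Bayesian linear mixed models with scale mixtures of normal random effects. arXiv:2611.05600.

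Dennis, E., Kitaev, A., Landahl, A. and Preskill, J. (2002). Topological quantum memory. \emph{J. Math. Phys.} 43.

Duc, A., Dziembowski, S. and Faust, S. (2014). Unifying leakage models: from probing attacks to noisy leakage. \emph{EUROCRYPT}.

Fern\'andez, C., Osiewalski, J. and Steel, M. F. J. (1997). On the use of panel data in stochastic frontier models with improper priors. \emph{J. Econometrics} 79.

Fischer, J.-B. and Stern, J. (1996). An efficient pseudo-random generator provably as secure as syndrome decoding. \emph{EUROCRYPT}.

Gottesman, D. (2014). Fault-tolerant quantum computation with constant overhead. \emph{Quantum Inf. Comput.} 14.

Gupta, S., Jalal, A., Parulekar, A., Price, E. and Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. \emph{ICML}.

Gupte, A., Vafa, N. and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. \emph{TCC}.

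Hobert, J. P. and Casella, G. (1996). The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. \emph{J. Amer. Statist. Assoc.} 91.

Ishai, Y., Sahai, A. and Wagner, D. (2003). Private circuits: securing hardware against probing attacks. \emph{CRYPTO}.

Kovalev, A. A. and Pryadko, L. P. (2013). Fault tolerance of quantum low-density parity check codes with sublinear distance scaling. \emph{Phys. Rev. A} 87.

Krzakala, F., M\'ezard, M., Sausset, F., Sun, Y. and Zdeborov\'a, L. (2012). Statistical-physics-based reconstruction in compressed sensing. \emph{Phys. Rev. X} 2.

\L odyga, J., Mazurek, P., Grudka, A. and Horodecki, M. (2015). Simple scheme for encoding and decoding a qubit in unknown state for various topological codes. \emph{Sci. Rep.} 5.

Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30.

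Papaspiliopoulos, O., Roberts, G. O. and Zanella, G. (2020). Scalable inference for crossed random effects models. \emph{Biometrika} 107.

Pietrzak, K. (2012). Cryptography from learning parity with noise. \emph{SOFSEM}.

Rom\'an, J. C. and Hobert, J. P. (2012). Convergence analysis of the Gibbs sampler for Bayesian general linear mixed models with improper priors. \emph{Ann. Statist.} 40.

Rubio, F. J. (2015). On the propriety of the posterior of hierarchical linear mixed models with flexible random effects distributions. \emph{Statist. Probab. Lett.} 96. arXiv:1409.6447.

Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4.

Sun, D., Tsutakawa, R. K. and He, Z. (2001). Propriety of posteriors with improper priors in hierarchical linear mixed models. \emph{Statist. Sinica} 11.

Tillich, J.-P. and Z\'emor, G. (2014). Quantum LDPC codes with positive rate and minimum distance proportional to the square root of the blocklength. \emph{IEEE Trans. Inform. Theory} 60.

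Verbeke, G. and Lesaffre, E. (1996). A linear mixed-effects model with heterogeneity in the random-effects population. \emph{J. Amer. Statist. Assoc.} 91.
\par}

\end{document}
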